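# Spin-Glass Threshold for the Width of Deep-Layered Majority Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless random layered circuits of majority gates with fixed odd fan-in, acting on an odd number $n$ of variables. At infinite width and large depth they compute a single function, the majority of the variables. We show that at finite width $N$, and depth above a constant multiple of $\log N$, this behavior has a sharp threshold at $N=c_*n^3$ as $n\to\infty$. The constant $c_*$ is the squared ground-state energy of an explicit mixed $p$-spin glass. For $N\sim cn^3$ with $0<c<c_*$, the number of misclassified inputs is exponential, with rate given by the entropy of the same glass. For $N$ proportional to $n$, a positive fraction of inputs is misclassified on average, and we compute it. These results hold with the same constants whether the wiring is redrawn on every layer or shared by all layers.

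---

A random layered circuit is built by wiring each gate to randomly chosen nodes of the layer below. Mozeika, Li and Saad [1], extending [2], derived the distribution of the Boolean functions that such circuits compute when the width $N$ tends to infinity at a fixed number $n$ of variables. They found the same distribution for layer-dependent and recurrent architectures. They also showed that deep circuits of majority gates, fed with an odd number of variables, compute a single function. Their Supplemental Material expresses the expectation that this collapse persists when $n$ and $N$ are of the same order.

In computer science the collapse is known as amplification, and it underlies Valiant's monotone formulas for majority [3]. By allowing gates to share inputs, Hoory, Magen and Pitassi [4] obtained random layered circuits of size $O(n^3)$. Papadimitriou, Petti and Vempala [5] extended this bound to other thresholds. These are sufficient conditions, up to constant factors, for layers that are wired independently. Boppana's lower bound for amplification [6] concerns formulas and does not apply to shared inputs.

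Finding the actual threshold raises two difficulties. First, a circuit fails if it errs on even one of $2^n$ strongly correlated inputs, so the extreme fluctuation over all inputs is needed. Second, recurrent circuits are usually analyzed by treating the ancestors of a node as a tree [7]. For fan-in three and $N$ of order $n^3$, the tree picture ends near depth $0.95\log_2n$, whereas the hardest inputs are decided only near depth $1.71\log_2n$.

This Letter determines the threshold, including its constant, for both architectures. Width of order $n$ falls short by a factor of order $n^2$. The constant is a spin-glass ground-state energy, as happens for extremal cuts of sparse random graphs [8]. Here the spins are the input variables, and the couplings come from the sampling noise of successive layers.

*Framework.*—Fix an odd $k\ge3$ and let $\alpha(x_1,\dots,x_k)=\mathrm{sgn}\sum_ax_a$. For odd $n$ and inputs $s,s'\in\{-1,1\}^n$, write
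$$m(s)=\frac1n\sum_js_j,\qquad q(s,s')=\frac1n\sum_js_js'_j,\qquad \mathrm{MAJ}(s)=\mathrm{sgn}\,m(s).$$
Node $i\in[N]=\{1,\dots,N\}$ computes
$$S_i^0(s)=s_{\nu_i},\qquad S_i^l(s)=\alpha\big(S^{l-1}_{J^l_{i1}}(s),\dots,S^{l-1}_{J^l_{ik}}(s)\big).\tag{1}$$
In the *layer-dependent* architecture, all wires $J^l_{ia}$ are independent and uniform on $[N]$. In the *recurrent* architecture, they are drawn in this way once and reused for every $l$.

We consider two input layers. In the *sampled* one, used in [1], the labels $\nu_i$ are independent and uniform on $[n]$. In the *balanced* one, $n$ divides $N$ and each variable is copied exactly $N/n$ times. Set $l_0=0$ in the first case and $l_0=1$ in the second.

The gate enters through two polynomials. Let $F(m)$ be the mean of $\alpha$ on independent bits of mean $m$, and put
$$\lambda=F'(0)=k\,2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac32.$$
Let $R(q)=\mathbb E\,\alpha(x)\alpha(x')$, where the pairs $(x_a,x'_a)$ are independent pairs of unbiased bits with correlation $q$. For $k=3$ we have $\lambda=3/2$ and $R(q)=(3q+q^3)/4$.

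*The spin glass of a circuit.*—The following heuristic motivates our definitions. The magnetization $m_l(s)=N^{-1}\sum_iS_i^l(s)$ is multiplied by $\lambda$ on each layer while it is small. Layer $l$ also adds noise of size $N^{-1/2}$, whose correlation between two inputs is the iterate $R^{\circ l}(q)$. Referred back to the input, this noise carries the weight $\lambda^{-l}$. The output should therefore behave like the sign of $m(s)+G(s)/\sqrt N$, where $G$ is the centered Gaussian field with
$$\mathbb E\,G(s)G(s')=\xi(q(s,s')),\qquad \xi(q)=\sum_{l\ge l_0}\lambda^{-2l}R^{\circ l}(q).\tag{2}$$

The series $\xi$ has nonnegative coefficients, so $\sqrt n\,G$ is a mixed $p$-spin Hamiltonian. For $k=3$ and a sampled input layer, $\xi(q)=\frac32q+\frac8{39}q^3+\cdots$. The free energy and ground-state energy are
$$p(\beta)=\lim_{n\to\infty}\frac1n\mathbb E\log\sum_se^{\beta\sqrt nG(s)},\qquad e_*=\lim_{n\to\infty}\frac{\mathbb E\max_sG(s)}{\sqrt n}=\lim_{\beta\to\infty}\frac{p(\beta)}\beta.\tag{3}$$
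Both are determined by the Parisi formula [9]. The smallest positive value of $m(s)$ is $1/n$, and the largest adverse noise is $e_*\sqrt{n/N}$. This suggests the critical width $c_*n^3$, with
$$c_*=e_*^2.$$

*Width needed for exact computation.*—Call a layer $L$ *deep* if $L\ge A\log N$, where $A$ is a sufficiently large constant depending only on $k$. We write "w.h.p." for "with probability tending to one as $n\to\infty$ through odd values". Theorems 1–3 hold for both architectures and both input layers. All proofs are in the Supplemental Material.

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) If $N\ge(c_*+\varepsilon)n^3$, then w.h.p. every node of every deep layer computes $\mathrm{MAJ}$.*

*(b) If $N\le(c_*-\varepsilon)n^3$, then w.h.p. no node of any deep layer computes $\mathrm{MAJ}$, and on each of the other layers fewer than half of the nodes do.*

*The constant satisfies*
$$\frac2\pi\Big(\frac k{k-1}-l_0\Big)\le c_*\le\frac2\pi\Big(\frac\lambda{\lambda-1}-l_0\Big).\tag{4}$$

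For the three-input circuits of [1], this gives $3/\pi\le c_*\le6/\pi$. Below the threshold, these circuits do not collapse onto some other function either. Their distribution of functions is invariant under permutations of the variables, so a function of probability above $1/2$ must be symmetric. The only symmetric function that is also monotone and odd is $\mathrm{MAJ}$.

With a sampled input layer, uneven copying of the variables already forces cubic width. Since $c_*>0$ for the balanced layer too, correcting the copying changes only the constant. Changing the gates has a similarly limited effect.

**Corollary.** *Take a sampled input layer, either architecture, and gates drawn independently from any distribution of monotone gates. If $N\le(2/\pi-\varepsilon)n^3$, then at any depth a given node computes $\mathrm{MAJ}$ with probability at most $1/2+o(1)$.*

By Eq. (4), majority gates approach this optimal constant $2/\pi$ as $k\to\infty$.

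*Entropy of the errors.*—Below the threshold, the excited states of the glass also matter. Define its entropy by
$$\Sigma(e)=\inf_{\beta\ge0}\,[p(\beta)-\beta e].\tag{5}$$

**Theorem 2.** *Let $N/n^3\to c\in(0,c_*)$ and fix $\varepsilon>0$. W.h.p., for every node of every deep layer, the number $\mathcal N$ of inputs on which it disagrees with $\mathrm{MAJ}$ satisfies*
$$\big|n^{-1}\log\mathcal N-\Sigma(\sqrt c)\big|\le\varepsilon.$$

Since $p(\beta)\ge\max(\log2,\beta e_*)$, the rate is at least $(1-\sqrt{c/c_*})\log2>0$. In the regime proposed in [1], errors occur even on typical inputs.

**Theorem 3.** *Let $N/n\to\rho\in(0,\infty)$. The probability, over the circuit and a uniformly random input, that a given node of a deep layer disagrees with $\mathrm{MAJ}$ tends to*
$$\frac1\pi\arctan\sqrt{\frac{\xi(1)}\rho},\qquad \xi(1)=\frac{\lambda^2}{\lambda^2-1}-l_0.\tag{6}$$

For the three-input circuits of [1] with $N=n$, this is about $0.30$.

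*Shared wiring beyond the tree regime.*—For one input, a wire reveals only the history of the node it reads, and there are at most $2^l$ histories before layer $l$. Sorting the nodes by history turns the state into a step function with at most $2^l$ steps. This bounds the noise of layer $l$ by order $2^{l/2}/\sqrt N$, however many loops the wiring has. Because $\lambda>\sqrt2$, the signal grows faster than this bound. A bounded number of initial layers therefore determines the threshold to any prescribed accuracy. On those layers, both architectures can be compared with the same Gaussian field.

In summary, deep random majority circuits collapse onto their infinite-width function above width $c_*n^3$ and fail to do so below it. The equivalence of the two architectures is more robust than the collapse, since it also holds for the threshold, the entropy of the errors and the error probability at linear width. Our lower bounds concern these random ensembles, and designed monotone circuits for majority can be much smaller [10]. We have no closed form for $c_*$. Sharp thresholds for noisy or nonmonotone gates are not addressed here.

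---

# Supplemental Material

## I. Notation and Quoted Results

Logarithms are natural. Constants $C$ may change from line to line. In Secs. II and III they depend only on $k$.

The polynomial $F$ is odd, with $F(1)=1$ and $F'(m)=\lambda(1-m^2)^{(k-1)/2}$. It is therefore increasing, and $F(m)>m$ on $(0,1)$. In terms of Fourier coefficients [11], $R(q)=\sum_I\hat\alpha(I)^2q^{|I|}$. Each input of $\alpha$ has influence $\hat\alpha(\{a\})=\lambda/k$, so
$$R(1)=1,\qquad R'(0)=\lambda^2/k,\qquad R'(1)=\lambda.$$
Summing geometric series gives the value of $\xi(1)$ in Eq. (6), and
$$\xi'(0)=\frac k{k-1}-l_0,\qquad \xi'(1)=\frac\lambda{\lambda-1}-l_0.\tag{S1}$$

For $T\ge l_0$, let $\xi_T$ be the sum (2) restricted to $l\le T$. Define $G_T,p_T,e_T,\Sigma_T$ from $\xi_T$ as in Eqs. (2), (3) and (5).

We use the Hoeffding, McDiarmid, Sauer–Shelah, Sudakov–Fernique and Gaussian concentration inequalities, together with the following results.

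**(Q1)** [12, Sec. 8.3] For a class of Boolean functions of VC dimension at most $d$, where $d\ge1$, the expected supremum over the class of the absolute difference between the mean and the empirical mean of $N$ independent samples is at most $C\sqrt{d/N}$.

**(Q2)** [12, Sec. 7.4] If $r$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $d$, their expected maximum is at least $d\sqrt{\log r}/C$.

**(Q3)** [9], [13, Ch. 3] For a polynomial $\xi_T$ with nonnegative coefficients and $\xi_T(0)=0$, the limit $p_T(\beta)$ exists and is differentiable in $\beta$. It equals
$$\log2+\inf_\zeta\Big\{\mathbb E\,\Phi_\zeta\big(0,\beta\sqrt{\xi_T'(0)}\,z\big)-\frac{\beta^2}2\int_0^1q\,\xi_T''(q)\zeta(q)\,dq\Big\}.$$
Here $z$ is standard normal, $\zeta$ ranges over distribution functions on $[0,1]$, and
$$\partial_q\Phi_\zeta=-\tfrac12\beta^2\xi_T''\big[\partial_x^2\Phi_\zeta+\zeta(\partial_x\Phi_\zeta)^2\big],\qquad\Phi_\zeta(1,x)=\log\cosh x.$$
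Our proofs use only the existence and differentiability.

To pass to $T=\infty$, write $G$ as $G_T$ plus an independent field of variance $\tau_T=\xi(1)-\xi_T(1)\to0$. For every $n$, adding this field raises the expected free energy by an amount in $[0,\beta^2\tau_T/2]$. It raises the normalized expected maximum by an amount in $[0,\sqrt{2\tau_T\log2}]$. Also, the free energy divided by $\beta$ is within $(\log2)/\beta$ of the normalized maximum. Hence the limits (3) exist, $e_T\uparrow e_*$, and $p_T\to p$ uniformly on bounded intervals.

## II. Sampling Noise in the Two Architectures

Put $\Delta_l(s)=m_l(s)-F(m_{l-1}(s))$ for $l\ge1$, and $\Delta_0(s)=m_0(s)-m(s)$.

**Lemma 1.** *For every input $s$, every $l\ge1$ and every $u>0$,*
$$\mathbb P\big(\sqrt N|\Delta_l(s)|>C2^{l/2}+u\big)\le2e^{-u^2/2}.$$

*Proof.* In the layer-dependent case this is Hoeffding's inequality.

In the recurrent case, condition on layer $0$. Let $Y^t_{ia}=S^t_{J_{ia}}(s)$ be the value read by wire $(i,a)$ from layer $t$. A candidate array $y=(y^t_{ia})_{t<l}$ determines states $S_i^{t+1}=\alpha(y^t_{i1},\dots,y^t_{ik})$. By induction on $t$, the event $Y=y$ holds exactly when every wire points to a node whose history, in these states, matches the one prescribed for that wire. Thus
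$$\mathbb P(Y=y)=\prod_{i,a}\frac1N\#\big\{j:(S_j^0,\dots,S_j^{l-1})=(y^0_{ia},\dots,y^{l-1}_{ia})\big\}.\tag{S2}$$

Now define a second process with the same layer $0$, using independent uniform variables $U_{ia}\in[N]$. At step $t$, list the $N$ histories $(S_j^0,\dots,S_j^t)$ in lexicographic order. Let $\sigma_t(r)$ be the last entry of the $r$th history, and set $Y^t_{ia}=\sigma_t(U_{ia})$.

Deleting the last entries from the sorted list at step $t$ gives the sorted list at step $t-1$. Hence $(Y^0_{ia},\dots,Y^{l-1}_{ia})$ is the history in position $U_{ia}$ at step $l-1$. The second process therefore also satisfies Eq. (S2), and has the same law as the first.

The function $\sigma_{l-1}$ has mean $m_{l-1}$ and at most $D=2^l$ intervals of constancy. In the second process it follows that
$$|\Delta_l|\le\sup_\sigma\Big|\frac1N\sum_i\alpha\big(\sigma(U_{i1}),\dots,\sigma(U_{ik})\big)-\mathbb E\,\alpha\big(\sigma(U_{11}),\dots,\sigma(U_{1k})\big)\Big|,$$
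where $\sigma:[N]\to\{-1,1\}$ ranges over all functions with at most $D$ such intervals.

These functions $\sigma$ have VC dimension at most $D$. If their compositions with $\alpha$ shatter $r\ge D$ points of $[N]^k$, the Sauer–Shelah lemma gives $2^r\le(ekr/D)^D$, so $r\le CD$. By (Q1), the supremum has mean at most $C\sqrt{D/N}$. Changing one tuple $(U_{ia})_a$ changes it by at most $2/N$, so McDiarmid's inequality finishes the proof. ∎

Take $u=\sqrt{2(K+l)}$ with $K\ge1$ and sum over $l$. For any set $X$ of inputs, with probability at least $1-2|X|e^{-K}$,
$$|\Delta_l(s)|\le C_12^{l/2}\sqrt{K/N}\qquad\text{for all }l\ge1,\ s\in X.\tag{S3}$$

## III. Circuits in the Large $L$ Limit

### A. Removal of a Small Minority

**Lemma 2.** *There is $\delta=\delta(k)\in(0,1/8)$ such that, with probability tending to one as $N\to\infty$, the wiring has the following property. Start from any configuration with at most $\delta N$ negative nodes on any layer $l\le\log^2N$. Then the number of negative nodes never exceeds $4\delta N$, and it is zero after $C\log N$ further layers.*

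*Proof.* A negative node has at least two wires that read negative nodes. The probability that a node has two wires into a fixed set of size $v$ is at most $(kv/N)^2$. We also use the fact that $\sum_{1\le v\le4\delta N}(Cv/N)^{v/2}=O(N^{-1/2})$ for small $\delta$.

*Recurrent architecture.* Call a nonempty set $V$ dense if at least $3|V|/4$ of its nodes have two wires into $V$. The expected number of dense sets of size at most $4\delta N$ is bounded by
$$\sum_{v\le4\delta N}(eN/v)^v\,2^v\,(kv/N)^{3v/2}=O(N^{-1/2}).$$
Assume that there are none.

Let $B\ne\emptyset$ be the negative set on layer $l$. Enlarge it by adding, one at a time, nodes with two wires into the current set. The size cannot reach $4|B|$, because the set would then be dense. The final set contains the negative nodes of all later layers.

For $t\ge l$, let $V_t$ be the set of nodes that are negative on some layer $t'\ge t$. Then $|V_l|<4\delta N$ and $V_{t+1}\subseteq V_t$. Every node of $V_{t+1}$ has two wires into $V_t$, so $|V_{t+1}|\le\frac34|V_t|$.

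*Layer-dependent architecture.* Fix a layer and a negative set $B$ of size $1\le b\le\delta N$. While the negative count is at most $2b$, the next count is dominated by $\mathrm{Bin}(N,(2kb/N)^2)$. For $r\ge b/2$, this variable is at least $r$ with probability at most $(Cb/N)^r$.

The count thus exceeds $2b$ within three steps with probability at most $3(Cb/N)^{2b}$. It stays in $(b/2,2b]$ for all three steps with probability at most $(Cb/N)^{3b/2}$. In every other case it falls to at most $b/2$ within three steps, without exceeding $2b$.

A union bound over all $B$ and all layers up to $2\log^2N$ gives failure probability $O(N^{-1/2}\log^2N)$. Repeated halving proves the claim. ∎

### B. The First Layers Decide the Output

**Proposition 3.** *There is $A=A(k)$ with the following property. Fix $\eta>0$, and then fix $T$ sufficiently large in terms of $\eta$ and $k$. Let $N\to\infty$ and $1\le K=o(N)$, and let $X$ be a set of inputs. With probability at least $1-2|X|e^{-K}-o(1)$, every $s\in X$ with*
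$$|m_T(s)|\ge y:=\eta\lambda^T\sqrt{K/N}$$
*satisfies $\mathrm{sgn}\,m_l(s)=\mathrm{sgn}\,m_T(s)$ for all $l\ge T$, and $S_i^L(s)=\mathrm{sgn}\,m_T(s)$ for all $i$ and all $L\ge A\log N$.*

*Proof.* Work on the events of Eq. (S3) and Lemma 2. By symmetry, assume $m_T\ge y$. Take $T$ so large that $(\lambda/\sqrt2)^T\ge100C_1/\eta$. Then
$$|\Delta_{T+j}|\le y\,2^{j/2}/100\qquad(j\ge1).$$

Put $\mu=1.45>\sqrt2$, and choose $m_*\in(0,1)$ with $F(m)\ge1.48\,m$ on $[0,m_*]$. Let $j_*$ be the least $j$ with $y\mu^j>m_*$. Since $y\to0$ and $y\ge\eta N^{-1/2}$, we have $j_*\to\infty$ and eventually $j_*\le C\log N$. For $j\le j_*$, induction and the monotonicity of $F$ give
$$m_{T+j}\ge1.48\,y\mu^{j-1}-y\mu^j/100\ge y\mu^j.$$

Choose a constant $r$ with $F^{\circ r}(m_*)>1-\delta$. Since
$$y\,2^{j_*/2}\le\mu m_*(\sqrt2/\mu)^{j_*}\to0,$$
the noise on the next $r$ layers is $o(1)$. Therefore $m_{T+j_*+j}\ge F^{\circ j}(m_*)-o(1)>0$ for $j\le r$. At $j=r$ there are at most $\delta N$ negative nodes, and Lemma 2 applies. A unanimous layer stays unanimous. Finally, $T+r\le\log N$ eventually, so $A$ depends only on $k$. ∎

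## IV. Gaussian Comparison at Finite Depth

Fix $T\ge l_0$. Constants may now depend on $T$. Define
$$Z(s)=\sqrt N\,\lambda^{-T}\big(m_T(s)-\mathbb E\,m_T(s)\big).$$

### A. Mean and Covariance

**Lemma 4.** *Uniformly in $n$, $s$ and $s'$,*
$$\mathbb E\,m_T(s)=F^{\circ T}(m(s))+O(1/N),$$
$$\mathbb E\,Z(s)Z(s')=\xi_T(q(s,s'))+O(\theta),\qquad\theta=|m(s)|+|m(s')|+N^{-1/2}.$$

*Proof. Layer-dependent architecture.* The $\Delta_l$ are martingale differences with $L^4$ norms $O(N^{-1/2})$. For the balanced input layer, $\Delta_0=0$. Taylor expansion gives
$$m_T(s)=F^{\circ T}(m(s))+\sum_{l=l_0}^Td_l(s)\Delta_l(s)+O_{L^2}(1/N),$$
where $d_l(s)=(F^{\circ(T-l)})'\big(F^{\circ l}(m(s))\big)=\lambda^{T-l}+O(\theta)$ is deterministic.

Let $q_l=N^{-1}\sum_iS_i^l(s)S_i^l(s')$. Its conditional mean given layer $l-1$ is a polynomial in $m_{l-1}(s)$, $m_{l-1}(s')$ and $q_{l-1}$. This polynomial equals $R(q_{l-1})$ when the first two arguments vanish. By induction, $q_l=R^{\circ l}(q)+O_{L^2}(\theta)$, where $q=q(s,s')$.

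For $l\ge l_0$, the nodes of layer $l$ are conditionally independent and identically distributed. Hence
$$N\,\mathbb E\,\Delta_l(s)\Delta_l(s')=R^{\circ l}(q)+O(\theta).$$
Different layers are uncorrelated, and both formulas follow.

*Recurrent architecture.* We show that the first two moments of $m_T$ differ from the layer-dependent ones by $O(N^{-2})$. In the balanced case, shuffle the labels uniformly, which does not change the law of $(m_T(s))_s$. In all cases the labels are now exchangeable and independent of the wiring.

Follow all $2k^T$ wire paths of length $T$ from nodes $1$ and $2$. Let $\Pi$ be the partition of these paths by their end nodes. Given $\Pi$, the pair of functions $(S_1^T,S_2^T)$ has the same law in both architectures. By exchangeability of the nodes, it suffices to show that the two laws of $\Pi$ differ by $O(N^{-2})$.

Reveal the wires breadth first. A collision occurs when a wire lands on a node already seen. In the layer-dependent case, nodes on different layers count as different. Two or more collisions have probability $O(N^{-2})$. With no collision, $\Pi$ consists of singletons. Suppose that there is exactly one, in which a wire from depth $d-1$ lands at depth $d'\le d$.

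- If $d'=d$, two subtrees are merged. Each specified merger has probability $1/N+O(N^{-2})$ in both architectures, and produces the same $\Pi$.
- If $d'<d$, the architecture is recurrent and the explored graph is a forest with one extra wire. Tracing backward shows that a path from a root to a node $v$ is determined by the number $j$ of times it uses that wire. Its length is $\mathrm{depth}(v)+j(d-d')$. Distinct paths of length $T$ therefore end at distinct nodes, and $\Pi$ again consists of singletons.

The two laws thus agree up to $O(N^{-2})$. ∎

### B. All Inputs Simultaneously

We adapt the interpolation used for universality in spin glasses [14]. The dependence between nodes is handled by a covariance identity of the kind introduced by Chatterjee [15].

**Proposition 5.** *Let $N\to\infty$, and let $X$ be a set of inputs with $\max_{s\in X}|m(s)|\to0$. Suppose that $\max(1,\log|X|)\le\kappa\le\sqrt N$. For fixed $\beta>0$, put*
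$$g(z)=\frac1{\beta\kappa}\log\sum_{s\in X}e^{-\beta\sqrt\kappa\,z_s}.$$
*For every fixed bounded $\psi$ with three bounded continuous derivatives,*
$$\mathbb E\,\psi(g(Z))-\mathbb E\,\psi(g(G_T))\to0.$$

*Proof.* Let $\phi=\psi\circ g$. Direct differentiation bounds the sums of the absolute first, second and third partial derivatives of $g$ by $\kappa^{-1/2}$, $2\beta$ and $6\beta^2\sqrt\kappa$. The corresponding sums for $\phi$ are $O(1)$, $O(1)$ and $O(\sqrt\kappa)$.

Let $\omega_j$ collect the random data of node $j$: its wires on all $T$ layers, and its label if sampled. These data are independent over $j$. Take an independent copy $\omega'$. Let $\omega^{(j)}$ use the copy in coordinate $j$ only, and let $\omega^{[j]}$ use it in the first $j$ coordinates. Define vectors indexed by $X$:
$$\mathbf a_j=Z(\omega)-Z(\omega^{(j)}),\qquad \mathbf b_j=Z(\omega^{[j-1]})-Z(\omega^{[j]}).$$
The $\mathbf b_j$ sum to $Z(\omega)-Z(\omega')$, and exchanging $\omega_j$ with $\omega'_j$ negates $\mathbf b_j$. Hence, for every function $h$,
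$$\mathbb E[Z(s)h(\omega)]=\frac12\sum_j\mathbb E\big[b_{j,s}\big(h(\omega)-h(\omega^{(j)})\big)\big].\tag{S4}$$
In particular, $\Theta_{ss'}=\frac12\sum_jb_{j,s}a_{j,s'}$ has mean $\mathbb E\,Z(s)Z(s')$.

Put $W_t=\sqrt t\,Z+\sqrt{1-t}\,G_T$, with $G_T$ independent of $(\omega,\omega')$, and differentiate $\mathbb E\,\phi(W_t)$. In the Gaussian term, integrate by parts. In the other term, use Eq. (S4) with $h=\partial_s\phi(W_t)$, followed by Taylor's formula. For $0<t<1$, this gives
$$\Big|\frac d{dt}\mathbb E\,\phi(W_t)\Big|\le C\,\mathbb E\max_{s,s'}\big|\Theta_{ss'}-\xi_T(q(s,s'))\big|+C\sqrt\kappa\sum_j\mathbb E\,\|\mathbf a_j\|_\infty^2\|\mathbf b_j\|_\infty.\tag{S5}$$

Form the undirected multigraph on $[N]$ containing all wires of $\omega$ and $\omega'$. Let $\Omega$ be the event that its degrees are at most $\log N$. A binomial tail bound shows that $\mathbb P(\Omega^c)$ decays faster than any power of $N$. All variables in Eq. (S5) are bounded by a fixed power of $N$, so $\Omega^c$ contributes $o(1)$.

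Write $\Lambda$ for a fixed power of $\log N$, which may change from line to line. The function $S_i^T$ depends only on the data within distance $T$ of $i$. On $\Omega$, changing the data of one node therefore changes at most $\Lambda$ of these functions. Thus $\|\mathbf a_j\|_\infty,\|\mathbf b_j\|_\infty\le\Lambda/\sqrt N$, and the last term of Eq. (S5) is at most $\Lambda\sqrt{\kappa/N}+o(1)=o(1)$.

For the first term, take two points of $\Omega$ that differ in $r$ of the coordinates $(\omega_j,\omega'_j)$. The union of their graphs has degrees at most $2\log N$. The vectors $\mathbf a_j,\mathbf b_j$ agree at the two points unless $j$ is within distance $2T$ of a changed coordinate in this union. So $\Theta_{ss'}$ changes by at most $r\Lambda/N$.

Extend $\Theta_{ss'}$ from $\Omega$ to the whole product space by
$$\tilde\Theta_{ss'}(x)=\min_{x'\in\Omega}\big[\Theta_{ss'}(x')+(\Lambda/N)\,d_{\rm H}(x,x')\big],$$
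where $d_{\rm H}$ is the Hamming distance. The extension has the same Lipschitz constant and is bounded by a fixed power of $N$. McDiarmid's inequality and a union bound over at most $e^{2\kappa}$ pairs give
$$\mathbb E\max_{s,s'}|\tilde\Theta_{ss'}-\mathbb E\,\tilde\Theta_{ss'}|\le\Lambda\sqrt{\kappa/N}=o(1).$$
Replacing $\tilde\Theta$ by $\Theta$ costs $o(1)$. Lemma 4 now shows that the first term of Eq. (S5) is $o(1)$. Integration over $t$ completes the proof. ∎

To pass from $g$ to maxima, we use
$$0\le g(z)-\kappa^{-1/2}\max_{s\in X}(-z_s)\le1/\beta.\tag{S6}$$

### C. Inputs with the Smallest Margin

Let $X_1=\{s:m(s)=1/n\}$. Its size is a central binomial coefficient, so $|X_1|\ge2^n/(n+1)$.

**Lemma 6.** *Let $N\ge n^2$, and let $X\supseteq X_1$ satisfy $\max_{s\in X}|m(s)|\to0$. Put $H(s)=-Z(s)/\sqrt n$. Then $\max_XH\to e_T$ in probability. Moreover, for $0<e<e'<e_T$,*
$$\Sigma_T(e')-o(1)\le\frac1n\log\#\{s\in X:H(s)\ge e\}\le\Sigma_T(e)+o(1),$$
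*where the error terms tend to zero in probability.*

*Proof.* We first show that restricting $G_T$ to $X$ does not change its free energy. The law of $G_T$ is invariant under coordinatewise multiplication of the inputs by a fixed sign vector. Some $n^3$ such translates of $X$ cover the cube, because random translates leave an expected number $2^n(1-1/(n+1))^{n^3}<1$ or fewer of points uncovered.

The logarithmic partition functions of the translates have a common law, and they are subgaussian with variance parameter $O(n)$. Their expected maximum exceeds their common mean by $O(\sqrt{n\log n})$. The free energy on $X$ therefore tends to $p_T(\beta)$, in mean and in probability.

Proposition 5 with $\kappa=n$ now gives, for every $\beta>0$,
$$\frac1n\log\sum_{s\in X}e^{\beta nH(s)}\to p_T(\beta)\quad\text{in probability}.\tag{S7}$$
The claim about the maximum follows from Eq. (S6) as $\beta\to\infty$. The upper bound on the count follows from Markov's inequality.

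For the lower bound, $p_T$ is convex and differentiable, and $p_T'$ increases from $0$ to $e_T$. Choose $\beta$ with $e<p_T'(\beta)<e'$. Apply Eq. (S7) at $\beta$ and $\beta\pm t$ for a small $t>0$. Markov's inequality then shows that w.h.p. the inputs with $e\le H(s)\le e'$ carry at least half of the sum in Eq. (S7). Each contributes at most $e^{\beta ne'}$, so their number is at least $\exp\big(n[p_T(\beta)-\beta e'-o(1)]\big)$. ∎

## V. Proofs of the Main Results

Put $M(s)=\sqrt{N/n}\,\lambda^{-T}m_T(s)$. Since $F^{\circ T}(1/n)=(1+o(1))\lambda^T/n$, Lemma 4 gives, uniformly on $X_1$,
$$M(s)=(1+o(1))\sqrt{N/n^3}-H(s)+o(1).\tag{S8}$$
For every $s$ with $m(s)>0$, the same relation holds with "$\ge$".

When $N\ge n^2$, we apply Proposition 3 to the whole cube with $K=n$. For fixed $\eta>0$ and large fixed $T$, w.h.p. every input with $|M(s)|\ge\eta$ receives the value $\mathrm{sgn}\,M(s)$ at all nodes of all deep layers.

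### A. Theorem 1

*Part (a).* Choose $\eta$ with $0<2\eta<\sqrt{c_*+\varepsilon}-e_*$. Since $e_T\le e_*$, Lemma 6 and Eq. (S8) give $\min_{X_1}M\ge\eta$ w.h.p. Every node of every deep layer then equals $+1$ on $X_1$. A monotone odd function with this property is $\mathrm{MAJ}$.

*Part (b).* If $N<n$, some variable is never copied, so no node computes $\mathrm{MAJ}$. Otherwise, it suffices to find $s\in X_1$ with $m_T(s)\le-y$ in Proposition 3. All deep nodes then err on $s$, as do more than half of the nodes on each layer $l\ge T$. Nodes on earlier layers depend on at most $k^T<n$ variables.

If $N\ge n^2$, choose $\eta$ small and $T$ large so that $e_T>\sqrt{c_*-\varepsilon}+2\eta$. Lemma 6 and Eq. (S8) give $\min_{X_1}M\le-\eta$ w.h.p.

If $n\le N<n^2$, choose a set $X\subseteq X_1$ of $n$ inputs with pairwise overlaps at most $1/2$. A greedy choice works, since each chosen input excludes at most $2^ne^{-n/8}$ inputs. For distinct $s,s'\in X$ and every $T\ge l_0$, the term $l=l_0$ of Eq. (2) gives $\mathbb E(G_T(s)-G_T(s'))^2\ge\lambda^{-2}$.

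Apply (Q2), Gaussian concentration, Proposition 5 with $\kappa=\log n$, and Eq. (S6) with large $\beta$. They show that w.h.p.
$$\max_{s\in X}(-Z(s))\ge b\sqrt{\log n},$$
where $b>0$ does not depend on $T$. Meanwhile, $\sqrt N\lambda^{-T}\mathbb E\,m_T(s)\le1+o(1)$ on $X$. Proposition 3 applies with $K=2\log n$ and $\eta=b/2$.

*The bounds (4).* The function $\xi'$ is even with nonnegative coefficients, so $\xi'(0)\le\xi'\le\xi'(1)$ on $[-1,1]$. With $q=q(s,s')$,
$$2\xi'(0)(1-q)\le\mathbb E(G(s)-G(s'))^2\le2\xi'(1)(1-q).$$
For independent standard normal $z_j$, the linear field $n^{-1/2}\sum_jz_js_j$ has squared increments $2(1-q)$ and expected maximum $\sqrt{2n/\pi}$. The Sudakov–Fernique inequality and Eq. (S1) give Eq. (4). ∎

### B. The Corollary

For the sampled input layer, $G_0$ is the linear field above, so $e_0=\sqrt{2/\pi}$. The case $N<n$ is immediate. For $n\le N\le(2/\pi-\varepsilon)n^3$, the estimates in part (b), taken at $T=0$, show that w.h.p. some $s\in X_1$ has $m_0(s)<0<m_0(-s)$. This $s$ depends only on the labels.

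Condition on the labels, and let $f$ be the function at a uniformly random node of the chosen layer. The probability that this node outputs $+1$ is a symmetric, monotone function of layer $0$. It is therefore nondecreasing in $m_0$, and
$$\mathbb P(f(s)=1)\le\mathbb P(f(-s)=1).$$
Computing $\mathrm{MAJ}$ requires both $f(s)=1$ and $f(-s)=-1$, which has probability at most $1/2$. After averaging over the labels, every node of the layer has the same law. ∎

### C. Theorem 2

All computed functions are odd, so errors come in pairs $\pm s$. It suffices to count those with $m(s)>0$. Fix a small $\eta>0$ and a large $T$.

By Eq. (S3), Hoeffding's inequality for $\Delta_0$, and $0\le F'\le\lambda$, w.h.p.
$$m_T(s)=F^{\circ T}(m(s))+O(1/n)$$
for all inputs. Inputs with $m(s)>n^{-1/2}$ thus have $M(s)\ge\eta$ and are classified correctly.

Put $X=\{s:0<m(s)\le n^{-1/2}\}$. By Eq. (S8), w.h.p. the errors of every deep node with $m(s)>0$ form a set that lies between
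$$\{s\in X_1:H(s)\ge\sqrt c+2\eta\}\quad\text{and}\quad\{s\in X:H(s)\ge\sqrt c-2\eta\}.$$
Lemma 6 gives
$$\Sigma_T(\sqrt c+3\eta)-o(1)\le n^{-1}\log\mathcal N\le\Sigma_T(\sqrt c-2\eta)+o(1).$$

Finally, $p_T(\beta)-\beta e\ge\beta(e_T-e)$ and $p_T(0)=\log2$, and likewise for $p$. For large $T$ and $e$ near $\sqrt c<e_*$, the infima defining $\Sigma_T$ and $\Sigma$ can therefore be restricted to one bounded interval of $\beta$. Hence $\Sigma$ is continuous near $\sqrt c$, and $\Sigma_T\to\Sigma$ uniformly there. Taking $\eta$ small and $T$ large proves the theorem. ∎

### D. Theorem 3

Fix a large $K$, put $\eta=1/K$, and take $T$ large. Apply Proposition 5 to single inputs, with $\kappa=1$. It shows that $Z(s)$ converges in law to a centered normal variable of variance $\xi_T(1)$, along every sequence of inputs with $m(s)\to0$.

For a uniformly random input, the central limit theorem and Lemma 4 therefore give
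$$\big(\sqrt n\,m(s),\ \sqrt N\lambda^{-T}m_T(s)\big)\ \Longrightarrow\ \big(z,\ \sqrt\rho\,z+\sqrt{\xi_T(1)}\,z'\big),$$
where $z,z'$ are independent standard normal variables. The two limiting coordinates have opposite signs with probability $\pi^{-1}\arctan\sqrt{\xi_T(1)/\rho}$.

By Proposition 3 with $X=\{s\}$, a deep node outputs $\mathrm{sgn}\,m_T(s)$ except with probability at most $2e^{-K}+(\rho K)^{-1/2}+o(1)$. The second term bounds the probability that the second coordinate has absolute value below $\eta\sqrt K$. Letting $n\to\infty$, then $T\to\infty$, and then $K\to\infty$ gives Eq. (6). ∎

## References

[1] A. Mozeika, B. Li and D. Saad, Space of functions computed by deep-layered machines, Phys. Rev. Lett. **125**, 168301 (2020); arXiv:2004.08930.

[2] A. Mozeika, D. Saad and J. Raymond, Noisy random Boolean formulae: a statistical physics perspective, Phys. Rev. E **82**, 041112 (2010).

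[3] L. G. Valiant, Short monotone formulae for the majority function, J. Algorithms **5**, 363 (1984).

[4] S. Hoory, A. Magen and T. Pitassi, Monotone circuits for the majority function, in *Proc. APPROX–RANDOM* (2006).

[5] C. Papadimitriou, S. Petti and S. Vempala, Cortical computation via iterative constructions, in *Proc. COLT* (2016); arXiv:1602.08357.

[6] R. B. Boppana, Amplification of probabilistic Boolean formulas, in *Proc. FOCS* (1985).

[7] B. Derrida, E. Gardner and A. Zippelius, An exactly solvable asymmetric neural network model, Europhys. Lett. **4**, 167 (1987).

[8] A. Dembo, A. Montanari and S. Sen, Extremal cuts of sparse random graphs, Ann. Probab. **45**, 1190 (2017).

[9] D. Panchenko, The Parisi formula for mixed $p$-spin models, Ann. Probab. **42**, 946 (2014).

[10] M. Ajtai, J. Komlós and E. Szemerédi, Sorting in $c\log n$ parallel steps, Combinatorica **3**, 1 (1983).

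[11] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[12] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[13] D. Panchenko, *The Sherrington–Kirkpatrick Model* (Springer, 2013).

[14] P. Carmona and Y. Hu, Universality in Sherrington–Kirkpatrick's spin glass model, Ann. Inst. H. Poincaré Probab. Statist. **42**, 215 (2006).

[15] S. Chatterjee, A new method of normal approximation, Ann. Probab. **36**, 1584 (2008).
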